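# A Short Proof of the KWIK Bound for Deictic Object-Oriented Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Deictic object-oriented representations allow transition dynamics to be shared across tasks, and Marom and Rosman state that such dynamics can be learned with KWIK bound $N(K_0M+K_1(D+1)+1)+N-1$. Their proof first learns each effect type and then resolves disagreements between types. In this paper we replace the two stages by a single count, which keeps their learning procedure and gives a smaller bound. We also prove that the predictions are correct. This requires a condition that the original proof uses implicitly: $M$ must bound the number of term sets memorised for a disjunctive effect. The condition holds exactly when the learning procedure retains the true effect type. We show that if $M$ only bounds numbers of leaves, as in the original wording, then no learner achieves the stated bound.

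## 1 Introduction

A model-based reinforcement learning agent explores efficiently when it can tell which transitions it is able to predict. The KWIK (knows what it knows) framework [3] formalises this by allowing a learner to abstain a bounded number of times. Diuk, Cohen and Littman [1] gave a KWIK algorithm, $DOORMAX$, for object-oriented Markov decision processes (OO-MDPs). Marom and Rosman [4] adapted it to Deictic OO-MDPs as $DOORMAX_D$, and their main theorem is a KWIK bound for this algorithm.¹

The proof in [4] follows that of [1] and resembles the union algorithm of [3]. It first bounds the observations needed for every hypothesised effect type to make a prediction. It then argues that each disagreement between types eliminates one of them. However, the learning procedure does not always perform this elimination, and the proof does not check that the true type survives.

In this paper we dispense with the elimination argument. We let each type support any number of values, and predict a value that all types support. An abstention then has only one possible cause, which is that some type does not support the correct value. The next update changes that type, and a type can change only a bounded number of times. The count for a single type is taken from [1, 4]. Learning a conjunction by intersecting examples goes back to Valiant [7] and is a case of the closure algorithm [2]. Our contribution is the prediction rule and the one-stage analysis it permits.

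The theorem of [4] cannot be proved under its literal wording, because that version is false (subsection 2.3). Section 3 states it, with a smaller bound, for every run on which the learning procedure retains the true type. Section 4 contains the whole proof, which uses no outside results.

## 2 Framework

### 2.1 Background

Fix an attribute $C.\alpha$, an action $a$ and a set $\hat F$ of $D$ Boolean deictic predicates. An input consists of an object $o$ and a state $s$. It matters only through the value $x=o.\alpha$ and the set
$$T=\{(f,f(o,s)) : f\in\hat F\}.$$
A pair $(f,b)$ with $b\in\{0,1\}$ is a *term*. A term set is *complete* if, like $T$, it has exactly one term for each predicate. We write $x'$ for the value of the attribute after the action.

In each round of the KWIK protocol an adversary presents $(T,x)$, and the learner either predicts $x'$ or returns $\perp$. After returning $\perp$ the learner observes $x'$. Our results also hold if it observes $x'$ in other rounds. The learner has KWIK bound $b$ if all its predictions are correct and it returns $\perp$ at most $b$ times.

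### 2.2 Effect types

The following definitions are those of [4].

**Definition 1.** An *effect* is a map from $Dom(C.\alpha)$ to itself. An *effect type* $g$ is a set of effects $g.E$, partitioned into $K_0^g$ *disjunctive* and $K_1^g$ *conjunctive* effects. It is *invertible* if, in every possible transition, exactly one $e\in g.E$ satisfies $e(x)=x'$.

**Definition 2.** For $M>1$, $Tree(g,\hat F,M)$ consists of the binary decision trees with tests in $\hat F$ and leaves in $g.E$ in which each conjunctive effect labels at most one leaf and each disjunctive effect labels at most $M$ leaves. Write $\tau(T)$ for the effect that the tree $\tau$ assigns to a complete $T$. The type $g$ is *true* if some $\tau\in Tree(g,\hat F,M)$ satisfies $x'=\tau(T)(x)$ in every transition.

Invertibility is a standing requirement in [4, subsection 2.2], and we assume it only for the true type. The learner starts with a set $\hat{\mathcal G}$ of $N$ effect types. Let $K_0$ and $K_1$ be the maxima of $K_0^g$ and $K_1^g$ over this set, and put
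$$B=K_0M+K_1(D+1).$$
Theorem 1 of [4] asserts that if exactly one type is true, then the learning procedure of $DOORMAX_D$ achieves KWIK bound $N(B+1)+N-1$.

### 2.3 Limitations of counting leaves

Definition 2 uses $M$ to count leaves, whereas the algorithm and the proof in [4] use it to count memorised complete term sets. These differ because many complete term sets can reach the same leaf. The standard adversary for conjunctions and singletons (see [3, 6]) shows that a bound on leaves is insufficient for any learner.

Take a Boolean attribute and a single effect type, in which the identity is disjunctive and negation is conjunctive. Let the predicates read $D\ge M$ further Boolean attributes of the object, so that every complete term set can occur. For each $M$-element set $J\subseteq\hat F$, let $\tau_J$ test the predicates of $J$ in turn. It returns the identity at the first false predicate, and negation if all are true. This tree has $M$ identity leaves and one negation leaf, so it satisfies Definition 2.

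List these sets as $J_1,\dots,J_n$, where $n=\binom DM$, and let the true tree be $\tau_{J_n}$. In round $i$, present the term set that makes exactly the predicates of $J_i$ true. For $i<n$, the trees $\tau_{J_i}$ and $\tau_{J_n}$ agree on all earlier rounds and disagree on round $i$. A learner that never errs must therefore return $\perp$ at least $\binom DM-1$ times.

The asserted bound here is $M+D+2$. For $M=2$ and $D=6$ it allows 10 abstentions where 14 are needed, and for $M=D$ the gap is exponential. Hence $M$ has to be understood as it is used in the original algorithm and proof.

## 3 Learning transition dynamics

For each type $g$ and effect $e\in g.E$ the learner keeps a *record* $\mathcal T_e^g$. This is a collection of term sets, initially empty.

**Definition 3.** On input $(T,x)$, a type $g$ *supports* the value $y$ if there are $e\in g.E$ and $U\in\mathcal T_e^g$ with $U\subseteq T$ and $e(x)=y$.

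**Theorem 1.** Learn with Algorithm 1 and predict with Algorithm 2, on any sequence of inputs.

1. The learner returns $\perp$ at most $N(K_0M+K_1(D+1)+1)$ times.
2. Suppose that $g^*\in\hat{\mathcal G}$ is true and that

   $(*)$ each disjunctive effect of $g^*$ is observed with at most $M$ distinct complete term sets.

   Then $g^*$ is never removed and every prediction is correct.

The proof is in section 4. Condition $(*)$ is also necessary for $g^*$ to survive, since line 4 of Algorithm 1 removes it as soon as $(*)$ fails. The condition is automatic if $g^*$ has no disjunctive effects. More generally, if the path to each disjunctive leaf tests at least $d$ distinct predicates, then it holds with $M$ replaced by $2^{D-d}M$.

---

**Algorithm 1:** learning procedure of $DOORMAX_D$ [4].

**Input:** an observation $(T,x,x')$.

For each $g\in\hat{\mathcal G}$ and each $e\in g.E$ with $e(x)=x'$:

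1. If $e$ is conjunctive and $\mathcal T_e^g=\{V\}$, set $U\leftarrow V\cap T$ and $\mathcal T_e^g\leftarrow\{U\}$.
2. Otherwise, set $U\leftarrow T$ and add $U$ to $\mathcal T_e^g$.
3. If $U\subseteq U'$ or $U'\subseteq U$ for some $U'\in\mathcal T_{e'}^g$ with $e'\ne e$, remove $g$ from $\hat{\mathcal G}$.
4. If $|\mathcal T_e^g|>M$, remove $g$ from $\hat{\mathcal G}$.

---

**Algorithm 2:** prediction procedure.

**Input:** $(T,x)$.

Return a value supported by every $g\in\hat{\mathcal G}$, or $\perp$ if there is none.

---

Algorithm 1 is the procedure of [4] in condensed form, with the scratch variable $U$ kept separate from the input $T$. Because $T$ is complete, deleting the terms of $V$ that mismatch $T$ leaves $V\cap T$. For the same reason, the separate test that [4] applies to an empty record is equivalent to line 3. To allow wrong types that are not invertible, we also remove any type that has no effect with $e(x)=x'$. This convention is never used when all types are invertible.

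The theorem of [4] names only the learning procedure. Its accompanying prediction rule takes the first supported value from each type and requires these values to agree. Under the hypotheses of part 2, Algorithm 2 gives the same answer whenever that rule predicts. Some change is needed, because the original rule can return $\perp$ forever, as shown in the supplementary material.

## 4 Proof of theorem

**Part 1.** Suppose the learner returns $\perp$. Then some $g\in\hat{\mathcal G}$ does not support the correct value $x'$. The update either removes $g$ or makes it support $x'$, since it stores a subset of $T$ under an effect with $e(x)=x'$. So every $\perp$ removes a type or changes one of its records.

While its type survives, a disjunctive record changes at most $M$ times, because it only gains members. A conjunctive record changes at most $D+1$ times, because it is filled once with $D$ terms and then only loses terms. Each type therefore accounts for at most $B$ changes and one removal, giving $N(B+1)$ in total.

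**Part 2.** Let $\tau$ be a true tree for $g^*$. Say that $U$ *forces* $e$ if $\tau(T)=e$ for every complete $T\supseteq U$. By invertibility, $\mathcal T_e^{g^*}$ is updated only with sets $T$ for which $\tau(T)=e$. Each such set forces $e$. If $e$ is conjunctive then so does their intersection, since they all contain the terms on the path to the only leaf labelled $e$. Hence every member of $\mathcal T_e^{g^*}$ forces $e$.

Two nested term sets have a common completion, so they cannot force different effects. Thus line 3 never removes $g^*$, and by $(*)$ neither does line 4. Every prediction is therefore supported by $g^*$. It equals $e(x)$ for an effect $e$ forced by a subset of $T$, and so it equals $\tau(T)(x)=x'$. ∎

Under the hypotheses of part 2 the same count gives slightly more. The first observation changes or removes all $N$ types, so it was counted $N$ times, and the removal allowed for $g^*$ never happens. The number of abstentions is thus at most
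$$N(B+1)-(N-1)-1=N\big(K_0M+K_1(D+1)\big),$$
which is $2N-1$ below the bound stated in [4].

## 5 Concluding remarks

We have derived the KWIK bound for the $DOORMAX_D$ learning procedure from the fact that every abstention changes the learner's memory. The argument needs neither a separate stage for disagreements nor uniqueness of the true type. Trees enter only in showing that the predictions are correct. This requires $M$ to count memorised term sets, and no learner can achieve the bound when $M$ counts only leaves.

## Footnotes

¹ The same authors develop the deictic formalism further in [5]. We have not had access to its full text, and our comparisons and counterexamples concern [4] only.

# Supplementary Material

## 1 Prediction with the original rule

We show that a disagreement between types need not eliminate either of them. The proof of Theorem 1 does not depend on this example.

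Let $D=2$, and let the action always set a Boolean attribute to 1. The type $g^*$ consists of the constant maps $Set_0$ and $Set_1$. The type $g$ consists of negation $Not$ and the identity $Id$, scanned in that order. All effects are conjunctive, so $(*)$ holds. Both types are invertible, and only $g^*$ is true.

Table 1 traces Algorithm 1. Term sets are written as strings of truth values, with a dash for a deleted term.

Table 1: Records after each round.

| Round | $T$ | $x$ | $\mathcal T^{g^*}_{Set_1}$ | $\mathcal T^{g}_{Not}$ | $\mathcal T^{g}_{Id}$ |
|---|---|---|---|---|---|
| 1 | `00` | 0 | `00` | `00` | empty |
| 2 | `01` | 0 | `0-` | `0-` | empty |
| 3 | `10` | 1 | `--` | `0-` | `10` |
| 4, 5, … | `00` | 1 | `--` | `0-` | `-0` |

In rounds 1 to 3 no value is supported, so the learner returns $\perp$. From round 4 onwards the first value supported by $g$ is $Not(1)=0$, while $g^*$ supports 1. The sets `0-` and `-0` are not nested, so $g$ is never removed, and the rule described in [4, section 3] returns $\perp$ in every round. (The supplementary pseudocode of [4] returns after examining only the first type. Read that way, with $g$ first, it errs in round 4.)

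Under Algorithm 2, $g$ also supports $Id(1)=1$ after the update in round 4, so the learner predicts correctly from round 5 onwards.
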